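# SMOOTHING TRUST REGION CONTINUATION FOR GAUSSIAN COMPLEMENTARITY PROBLEMS BEYOND THE $P_0$ CLASS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study complementarity problems with $F(x)=Ax+f(x)-\sigma Gx$. Here $G$ has independent $N(0,1/n)$ entries, $A$ is positive semidefinite, $f$ is separable with slopes at least one, and the deterministic data satisfy dimension-free bounds. Suppose that $A=0$ and $\sigma<\sqrt2$, or that $\sigma<4-2\sqrt2$. With probability exponentially close to one, there is exactly one solution of norm at most $e^{n^2}$, and there is no other solution if $f$ is affine. A smoothing trust region method, run along a fixed number of regularization parameters, reaches root mean square residual $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations in the affine case, uniformly in $n$, and in $O(\sqrt n\log(1/\varepsilon))$ iterations in general. For $F(x)=x-\mathbf 1-\sigma Gx$, with high probability, the $P_0$ property fails when $\sigma>1$ and there is no solution of norm $O(\sqrt n)$ when $\sigma\ge\sqrt2$. Thus $\sqrt2$ is sharp, and uniqueness of the saturated equilibrium of the centered Gaussian Lotka–Volterra model holds up to its predicted threshold.

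*Mathematics subject classification:* 90C33, 90C60, 60B20.

*Key words:* Complementarity problem, Smoothing trust region method, Random matrix, Average-case complexity, Phase transition.

## 1. Introduction

For a map $F:R^n\to R^n$, the problem NCP($F$) asks for a point with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$

Wang, Ma and Li [1] combined the smoothed $p$-norm Fischer–Burmeister function with a trust region strategy, so that their iteration is defined without assuming that $F$ is a $P_0$ function. Their global analysis ends at a stationary point of a merit function. The usual condition under which such a point solves (1.1) is, once again, the $P_0$ property [2]. This leaves the question behind their method: outside the $P_0$ class, can it be relied on to produce a solution, and at what cost?

Recent complexity results stay inside that class. They treat symmetric cone programs [3] and linear complementarity problems (LCPs) with sufficient matrices [4, 5]. The LCP is NP-hard already for $P_0$ matrices [6], so a general worst-case answer is not to be expected. We give an average-case answer for

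$$F(x)=Ax+f(x)-\sigma Gx, \tag{1.2}$$

a strongly monotone problem perturbed by a matrix $G$ with independent $N(0,1/n)$ entries. The basic example is

$$F(x)=x-\mathbf 1-\sigma Gx. \tag{1.3}$$

For large $n$, this map ceases to be monotone at $\sigma=1/\sqrt2$, and it is not a $P_0$ function for $\sigma>1$.

The solutions of (1.3) are the saturated equilibria of the Lotka–Volterra system $\dot x_i=-x_iF_i(x)$. Following Opper and Diederich [7], Bunin [8] predicted by the cavity method that the phase with a unique equilibrium extends to $\sigma=\sqrt2$; see also the nonrigorous counts in [9]. The closest rigorous results known to us are those of Clenet, Massol and Najim [10] on existence and uniqueness, and of Gueddari, Hachem and Najim [11] on the distribution of the equilibrium. For (1.3), both require $\sigma<1/\sqrt2$.

Suppose that $A$ and $f$ satisfy Assumption 2.1 below, and that

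$$A=0\ \text{ and }\ 0<\sigma<\sqrt2,\qquad\text{or}\qquad 0<\sigma<4-2\sqrt2\approx1.17. \tag{1.4}$$

The following statements hold with probability $1-O(e^{-cn})$.

- Exactly one solution has norm at most $e^{n^2}$. If $f$ is affine, it is the only solution. The reformulated equation is uniformly well conditioned on a ball of radius $c\sqrt n$ around it (Theorem 5.1).
- The iteration of [1], applied successively to a fixed number of regularized problems, finds this solution at a linear rate. If $f$ is affine, the iteration bound does not depend on $n$ (Theorem 5.2).

For (1.3) with $\sigma\ge\sqrt2$, we prove that with the same probability no solution of norm $O(\sqrt n)$ exists (Theorem 6.1).

The proof counts solutions by the Kac–Rice formula, as was done for random differential equations in [12]. The main new step is Lemma 4.3. It bounds the determinant in that formula for every strongly monotone underlying problem, by a single change of variables. The resulting bound involves the generating function of the conic intrinsic volumes of the orthant [13]. Applying Gordon's inequality after conditioning on a solution is in the spirit of Celentano [14]. Regularization is classical for $P_0$ problems [15], and was combined with the $p$-norm function in [16].

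Section 2 collects preliminaries. Section 3 states the algorithm and a deterministic rate. Section 4 counts solutions, Section 5 proves uniqueness and convergence, and Section 6 treats (1.3).

**Notation.** The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the least singular value $s_{\min}$. We put $v_\pm=\max\{\pm v,0\}$, and $\mathbf 1$ is the vector of ones. The Jacobian of $F$ is $JF$. Positive constants $c,C$ may change from line to line. They depend only on $\sigma$, $p$, the number $L$ below and the parameters of Algorithm 3.1, unless stated otherwise. In estimates of the form $Ce^{-cn}$ we may assume that $n$ is large.

## 2. Reformulation and Preliminaries

**Assumption 2.1.** The data $A$ and $f$ are deterministic, and for some $L\ge1$:

(i) $v^TAv\ge0$ for all $v$, and $\|A\|\le L$. Symmetry is not required.

(ii) $f(x)=(f_1(x_1),\dots,f_n(x_n))^T$, where $1\le f_i'\le L$ and each $f_i'$ is Lipschitz with constant $\ell\le L$. In the affine case we take $\ell=0$.

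(iii) $\|f(0)\|\le L\sqrt n$ and $\|f(0)_-\|\ge\sqrt n/L$.

Condition (iii) fixes the scale and keeps solutions away from the origin.

Fix $p\in(1,\infty)$. For $\mu\ge0$ let

$$\phi_\mu(u,v)=\|(u,v,\mu)\|_p-u-v,\qquad \Phi_\mu(x)=\big(\phi_\mu(x_i,F_i(x))\big)_{i=1}^n,\qquad \theta_\mu=\tfrac12\|\Phi_\mu\|^2 .$$

The zeros of $\Phi:=\Phi_0$ are the solutions of (1.1). The function $\phi_\mu$ is nondecreasing and 1-Lipschitz in $\mu$, so

$$\|\Phi_\mu(x)-\Phi_{\mu'}(x)\|\le\sqrt n\,|\mu-\mu'|. \tag{2.1}$$

For $\mu>0$, the two entries of $-\nabla\phi_\mu$ lie in $[0,2]$, and by Hölder's inequality their sum is at least $2-2^{1/p}$. The mean value theorem therefore gives

$$\|\Phi_\mu(x)-\Phi_\mu(x')\|\ge(2-2^{1/p})\big\|(I-\operatorname{diag}a)(x-x')+(\operatorname{diag}a)(F(x)-F(x'))\big\|. \tag{2.2}$$

Here $a_i\in[0,1]$ is the value of $\partial_2\phi_\mu/(\partial_1\phi_\mu+\partial_2\phi_\mu)$ at a point between $(x_i,F_i(x))$ and $(x_i',F_i(x'))$.

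**Lemma 2.1.** *Let $v^TBv\ge\|v\|^2$ for all $v$, let $a\in[0,1]^n$, and put $N=I-\operatorname{diag}a+(\operatorname{diag}a)B$. Then $\|N^{-1}\|\le1+\|B\|$, and $D=N^{-1}\operatorname{diag}a$ satisfies*

$$\|Dz\|^2\le z^TDz\ \text{ for all }z,\qquad\text{equivalently}\qquad\|2D-I\|\le1. \tag{2.3}$$

*Proof.* If $Nv=z$, then $(v_i-z_i)((Bv)_i-z_i)\le0$ for every $i$. Summing gives $\|v\|^2\le z^T(v+Bv)$, which proves the first claim. If $v=Dz$, then $v_i((Bv)_i-z_i)\le0$ for every $i$, and so $\|v\|^2\le z^Tv$. □

For $\zeta=(a,b)\in\mathcal Z:=[0,1]^n\times[1,L]^n$, let $N_\zeta$ and $D_\zeta$ be these matrices with $B=A+\operatorname{diag}b$. The identity

$$D_\zeta-D_{\zeta'}=N_\zeta^{-1}\big(\operatorname{diag}(a-a')-(N_\zeta-N_{\zeta'})D_{\zeta'}\big)$$

yields

$$\|D_\zeta-D_{\zeta'}\|\le C\|\zeta-\zeta'\|_\infty,\qquad\|D_\zeta-D_{\zeta'}\|_F\le C\|\zeta-\zeta'\|. \tag{2.4}$$

The map $F_0(x)=Ax+f(x)$ is strongly monotone with modulus one and is $2L$-Lipschitz. Let $T(w)$ be the unique solution of NCP($F_0-w$), and let $Y(w)=F_0(T(w))-w$. Then $x$ solves NCP($F$) exactly when

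$$x=T(w),\qquad w=\sigma GT(w). \tag{2.5}$$

Define $\zeta(w)=(a,b)$ by $b_i=f_i'(T_i(w))$, with $a_i=1$ if $T_i(w)>0$ and $a_i=0$ otherwise.

**Lemma 2.2.** (i) *For all $w,w'$,*

$$\|T(w)-T(w')\|^2\le(w-w')^T(T(w)-T(w')),\qquad \|T(w)\|\le\|w_+\|+L\sqrt n.$$

(ii) *If $w\sim N(0,s^2I)$ and $S$ is a set of $m$ indices, then*

$$\Pr\big[T_i(w)+Y_i(w)\le\tau\text{ for all }i\in S\big]\le(9L^2\tau/s)^m.$$

(iii) *At almost every $w$, the map $T$ is differentiable, with Jacobian $D(w):=D_{\zeta(w)}$.*

*Proof.* Write $\Delta$ for the difference of a quantity at $w$ and at $w'$. Complementarity gives $\Delta T_i\,\Delta Y_i\le0$, and strong monotonicity then gives the first part of (i). For the second part, let $x=T(w)$. Since $x\ge0$,

$$\|x\|^2\le x^T(F_0(x)-f(0))=x^T(w-f(0))\le\|x\|(\|w_+\|+L\sqrt n).$$

For (ii), take two points of the event that agree outside $S$. For $i\notin S$ we have $\Delta T_i\,\Delta F_{0,i}=\Delta T_i\,\Delta Y_i\le0$. Hence

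$$\|\Delta T\|^2\le\Delta T_S^T(\Delta F_0)_S\le2L\tau\sqrt m\,\|\Delta T\|.$$

It follows that $\|\Delta w_S\|\le2L\|\Delta T\|+\tau\sqrt m\le5L^2\tau\sqrt m$. A ball of radius $r\sqrt m$ in $R^m$ has $N(0,s^2I)$ measure at most $(\sqrt e\,r/s)^m$. Conditioning on the coordinates outside $S$ proves (ii).

By (ii), $T(w)+Y(w)>0$ almost everywhere. At such points the implicit function theorem gives (iii). □

We use standard Gaussian concentration, including $\Pr[\|G\|>3]\le e^{-n/2}$. We also use Gordon's inequality in the form of [17, Theorem 3(i)]. If $\mathcal S$ is compact, $\psi$ is continuous, and $g,h$ are independent $N(0,I/n)$ vectors, then

$$\Pr\Big[\min_{z\in\mathcal S}\max_{\|u\|=1}\big(u^TGz+\psi(z,u)\big)<t\Big]\le2\Pr\Big[\min_{z\in\mathcal S}\max_{\|u\|=1}\big(\|z\|u^Tg+h^Tz+\psi(z,u)\big)\le t\Big].$$

**Lemma 2.3.** *Let $E$ be a deterministic matrix with $\|E\|\le K$ and $\|E\|_F\le\vartheta\sqrt n$, where $\vartheta<1$. Then*

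$$\Pr[s_{\min}(I-GE)<c]\le Ce^{-cn},$$

*with constants depending only on $K$ and $\vartheta$.*

*Proof.* After an arbitrarily small perturbation, $E$ is invertible. By Gordon's inequality and symmetry, it suffices to bound

$$\min_{\|v\|=1}\Big(\big\|v-\|Ev\|g\big\|-h^TEv\Big)$$

from below. Put $\vartheta_1=(1+\vartheta)/2$. For fixed $\epsilon>0$, outside an exponentially unlikely event,

$$\|Eg\|\le\vartheta_1,\qquad\|E^Th\|\le\vartheta_1,\qquad\|g\|\le2,\qquad|h^TEg|\le\epsilon .$$

For a unit vector $v$, write $r=\|Ev\|$ and $z=v-rg$. Then $r\le\vartheta_1r+K\|z\|$ and $1\le2r+\|z\|$. Hence $\|z\|\ge c_1:=(1+2K/(1-\vartheta_1))^{-1}$. Also $h^TEv\le K\epsilon+\vartheta_1\|z\|$. The minimum is thus at least $(1-\vartheta_1)c_1-K\epsilon$, which is positive for small $\epsilon$. □

## 3. Algorithm

The inner iteration is Algorithm 3.1 of [1], stopped by a test on $\|\Phi\|$. We list only the properties that our analysis needs. The more specific updates of the radius and the smoothing parameter in [1] have these properties.

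**Algorithm 3.1 (Smoothing trust region iteration).** Fix $\alpha,\eta,\eta_1,\alpha_1,\sigma_0\in(0,1)$, $\bar\tau\in(0,\frac12]$ and a backtracking factor in $(0,1)$.

*Step 0.* Given $x^0$, set $\beta_0=\|\Phi(x^0)\|$ and $\mu_0=\alpha\beta_0/(2\sqrt n)$. Choose $\Delta_0\ge\beta_0$.

*Step 1.* Put $H_k=J\Phi_{\mu_k}(x^k)$ and $g_k=H_k^T\Phi_{\mu_k}(x^k)$. Find $d^k$ with $\|d^k\|\le\Delta_k$ and

$$Pred_k:=-g_k^Td^k-\tfrac12\|H_kd^k\|^2\ge\bar\tau\|g_k\|\min\{\Delta_k,\|g_k\|/\|H_k\|^2\}. \tag{3.1}$$

*Step 2.* If $\theta_{\mu_k}(x^k)-\theta_{\mu_k}(x^k+d^k)\ge\eta_1Pred_k$, take $t_k=1$ and $\Delta_{k+1}\ge\Delta_k$. Otherwise set $\Delta_{k+1}=\alpha_1\Delta_k$, and backtrack from $t_k=1$ until

$$\theta_{\mu_k}(x^k+t_kd^k)\le\theta_{\mu_k}(x^k)+\sigma_0t_kg_k^Td^k.$$

Set $x^{k+1}=x^k+t_kd^k$.

*Step 3.* If

$$\|\Phi(x^{k+1})\|\le\max\big\{\eta\beta_k,\ \alpha^{-1}\|\Phi(x^{k+1})-\Phi_{\mu_k}(x^{k+1})\|\big\}, \tag{3.2}$$

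set $\beta_{k+1}=\|\Phi(x^{k+1})\|$. Otherwise set $\beta_{k+1}=\beta_k$. Unless the stopping test is met, choose $0<\mu_{k+1}\le\min\{\mu_k,\alpha\beta_{k+1}/(2\sqrt n)\}$ and return to Step 1 with $k+1$ in place of $k$.

The subproblem solver used in [1] satisfies (3.1) for a suitable $\bar\tau$; see [1, Lemma 3.1]. So does the Cauchy point, which costs $O(n^2)$ operations.

Let $\Phi^\lambda_\mu$ be the operator associated with $F^\lambda(x)=F(x)+\lambda x$, and write $\Phi^\lambda=\Phi^\lambda_0$.

**Algorithm 3.2 (Continuation).** Choose an integer $J\ge1$ and a tolerance $\varepsilon\in(0,1)$, and start at $x=0$. For $j=0,\dots,J$, apply Algorithm 3.1 to $F^{\lambda_j}$, where $\lambda_j=5(1-j/J)$, starting from the current point. Stop stage $j<J$ as soon as $\|\Phi^{\lambda_j}(x)\|\le\sqrt n/J$. Stop stage $J$ as soon as $\|\Phi(x)\|\le\varepsilon\sqrt n$.

**Lemma 3.1.** *Let $F$ be any map with $\|JF\|\le K$ and an $\ell$-Lipschitz Jacobian. Let $x^*$ solve NCP($F$), and let $\mathcal B$ be the open ball of radius $\varrho\le\infty$ about $x^*$. Suppose that*

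$$\|\Phi_\mu(x)-\Phi_\mu(x')\|\ge\|x-x'\|/K\qquad(x,x'\in\mathcal B,\ 0\le\mu\le\mu_0). \tag{3.3}$$

*If $x^0\in\mathcal B$ and $6K\beta_0<\varrho$, then the iterates of Algorithm 3.1 stay in $\mathcal B$. For $\epsilon\in(0,1)$, they reach $\|\Phi(x^k)\|\le\epsilon\beta_0$ within $C(1+\ell\beta_0)\log(2/\epsilon)$ iterations. Here $C$ depends only on $K$, $p$ and the parameters of the algorithm.*

*Proof.* Divide the iterations into cycles, starting a new cycle whenever (3.2) holds. Within a cycle $\beta_k$ has a constant value $\beta$. By (2.1) and the bound on $\mu_k$, passing to a new cycle multiplies $\beta$ by at most $\max\{\eta,\frac12\}$. It therefore suffices to bound the length of a cycle by $C(1+\ell\beta_0)$.

Put $E_k=\|\Phi_{\mu_k}(x^k)\|+\sqrt n\mu_k$. At the start of a cycle, $E_k\le2\beta$. By (2.1),

$$E_k-E_{k+1}\ge\|\Phi_{\mu_k}(x^k)\|-\|\Phi_{\mu_k}(x^{k+1})\|\ge0. \tag{3.4}$$

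Throughout the cycle we have

$$(1-\alpha)\eta\beta\le\|\Phi_{\mu_k}(x^k)\|\le2\beta,\qquad\|\Phi(x^k)\|\le2\beta. \tag{3.5}$$

The upper bounds follow from (3.4). At the first index, the lower bound follows from (2.1). At later indices it follows from the failure of (3.2) and the componentwise inequalities $\Phi\le\Phi_{\mu_k}\le\Phi_{\mu_{k-1}}$.

If $x^k\in\mathcal B$, then (3.3) gives $\|x^k-x^*\|\le2K\beta$ and $\|H_k^{-1}\|\le K$. Since $Pred_k\ge0$, we have $\|H_kd^k\|\le2\|\Phi_{\mu_k}(x^k)\|$, so $\|d^k\|\le4K\beta$. By induction all iterates lie in $\mathcal B$. Moreover, (3.1) and (3.5) imply

$$-g_k^Td^k\ge Pred_k\ge c\beta\min\{\Delta_k,\beta\},\qquad Pred_k\ge c\beta\|d^k\|. \tag{3.6}$$

Let $r=\min\{p,2\}$. The gradient of the $p$-norm on $R^3$ is bounded, homogeneous of degree zero, and $(r-1)$-Hölder on the unit sphere. The first-order Taylor remainder of this norm at $v\ne0$, with increment $z$, is therefore at most $C\|v\|^{1-r}\|z\|^r$. Since $|\phi_\mu(u_1,u_2)|\le C\|(u_1,u_2,\mu)\|$, the remainder of $\frac12\phi_\mu^2$ is at most $C(|\phi_\mu|^{2-r}\|z\|^r+\|z\|^2)$.

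Sum over the coordinates, use Hölder's inequality, and add the error from linearizing $F$. For $\|d\|\le4K\beta$ this gives

$$\theta_{\mu_k}(x^k+d)-\theta_{\mu_k}(x^k)-g_k^Td\le C\big(\beta^{2-r}\|d\|^r+\ell\beta\|d\|^2\big). \tag{3.7}$$

Set $\chi=c_0/(1+\ell\beta_0)$, where $c_0\le1$ is a sufficiently small constant. By (3.6) and (3.7), the first test of Step 2 holds whenever $\|d^k\|\le\chi\beta$. The backtracking test holds whenever $t_k\|d^k\|\le\chi\beta$. Since $\beta_k$ is nonincreasing, we obtain

$$\Delta_k\ge\alpha_1\chi\beta_k,\qquad t_k\ge c\min\{1,\chi\beta/\|d^k\|\}.$$

By (3.6), every iteration reduces $\theta_{\mu_k}$ by at least $c\chi\beta^2$. By (3.4) and (3.5), it reduces $E_k$ by at least $c\chi\beta$. A cycle thus has at most $C/\chi$ iterations. □

## 4. Counting Solutions

In this section $x=T(w)\ne0$ and $D=D(w)$. Define

$$s(w)=\frac{\sigma\|x\|}{\sqrt n},\qquad Q=I-\frac{xx^T}{\|x\|^2},\qquad G^w=\frac{wx^T}{\sigma\|x\|^2}+GQ .$$

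For fixed $w$, the vector $\sigma Gx$ has law $N(0,s(w)^2I)$. The matrix $G^w$ has the law of $G$ conditioned on $\sigma Gx=w$. Let $\omega_s$ be the density of $N(0,s^2I)$, and let $\mathbb E_s$ denote expectation over $w$ with this density.

**Lemma 4.1.** *Let $\mathcal E$ be a Borel set of pairs $(w,G)$ with $T(w)\neq0$. The expected number of solutions $w$ of (2.5) with $(w,G)\in\mathcal E$ is*

$$\int\omega_{s(w)}(w)\,\mathbb E\big[\,|\det(I-\sigma G^wD)|\,1_{\mathcal E}(w,G^w)\big]\,dw.$$

*Proof.* Write $G=\xi\mathbf 1^T+G_\perp$, where $\xi=G\mathbf 1/n$ is independent of $G_\perp$. Since $x\ge0$ and $x\ne0$, equation (2.5) is equivalent to

$$\xi=\Psi(w):=\frac{w/\sigma-G_\perp T(w)}{\mathbf 1^TT(w)} .$$

The map $\Psi$ is locally Lipschitz. Its Jacobian is $(I-\sigma GD)/(\sigma\mathbf 1^Tx)$, evaluated at $G=\Psi(w)\mathbf 1^T+G_\perp$.

Fix $G_\perp$ and apply the area formula, weighted by the density $\omega$ of $\xi$. The resulting factor $\omega(\Psi(w))(\sigma\mathbf 1^Tx)^{-n}$ is the density of $\sigma Gx$ at $w$, given $G_\perp$. Averaging over $G_\perp$ and applying Bayes' formula proves the claim. □

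Put

$$W(w)=\sum_{k\ge1}e^{-k/2}\det\Big(I+\frac{k\sigma^2}{n}D^TD\Big)^{1/2}. \tag{4.1}$$

**Lemma 4.2.** *For almost every $w$ with $T(w)\ne0$,*

$$\big(\mathbb E\det(I-\sigma G^wD)^2\big)^{1/2}\le\sqrt e\,\big(1+\|w\|/\|x\|\big)\,W(w).$$

*Proof.* Distinct minors of $G$ are orthogonal in $L^2$, and a minor of order $k$ has second moment $k!/n^k$. Expanding the determinant and using $k!=\int_0^\infty t^ke^{-t}dt$ gives

$$\mathbb E\det(B-\sigma GM)^2=\int_0^\infty e^{-t}\det\Big(B^TB+\frac{t\sigma^2}{n}M^TM\Big)dt$$

for $M=I$. The identity extends to invertible $M$ by factoring out $M$, and to all $M$ by continuity.

Take $M=QD$ and $B=I-R$, where $R=wx^TD/\|x\|^2$. Then $M^TM\preceq D^TD$. The matrix $B$ acts as the identity on a hyperplane, so at most one of its singular values exceeds one. That value is at most $1+\|w\|/\|x\|$. Hence the determinant in the integral is at most

$$\big(1+\|w\|/\|x\|\big)^2\det\big(I+t\sigma^2D^TD/n\big).$$

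Bound the integral separately on each interval $[k-1,k]$ and take square roots. □

The next estimate uses only monotonicity and the constraint $T\ge0$. It is the source of the constant $\sqrt2$.

**Lemma 4.3.** *For all $s>0$ and $t\ge0$,*

$$\mathbb E_s\Big[\det(I+2tD^TD)^{1/2}\exp\Big(-\frac{t\|T(w)\|^2}{2s^2}\Big)\Big]\le\Big(\frac{1+\sqrt{1+t}}2\Big)^n\le e^{tn/4}. \tag{4.2}$$

*Proof.* Put $g=w/s$ and $u(g)=T(sg)/s$. By Lemma 2.2, the map $g\mapsto z=g+tu(g)$ is Lipschitz and injective, with Jacobian $I+tD$ almost everywhere. By (2.3),

$$(I+tD)^T(I+tD)\succeq I+2tD^TD.$$

Thus the determinant factor in (4.2) is at most $|\det(I+tD)|$.

For every $i$, the Cauchy–Schwarz inequality gives $g_i^2+tu_i^2\ge z_i^2/(1+t)$. If $z_i<0$, then $u_i\ge0$ implies $g_i\le z_i$, and we have the stronger bound $g_i^2+tu_i^2\ge z_i^2$. After changing variables to $z$, the expectation is at most

$$\Big(\frac1{\sqrt{2\pi}}\int_{-\infty}^0e^{-z^2/2}dz+\frac1{\sqrt{2\pi}}\int_0^\infty e^{-z^2/(2+2t)}dz\Big)^n=\Big(\frac{1+\sqrt{1+t}}2\Big)^n .$$

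The last inequality in (4.2) follows from $\sqrt{1+t}\le1+t/2$. □

For $s>0$ define the shell

$$\Omega_s=\{w:\ s/(1+1/n)<s(w)\le s\}.$$

Let $\mathcal N_s(\mathcal E)$ count the solutions $w\in\Omega_s$ of (2.5) with $\|G\|\le3$ and $(w,G)\in\mathcal E$. Put

$$\pi(w)=\Pr\big[\|G^w\|\le3,\ (w,G^w)\in\mathcal E\big].$$

On $\Omega_s$ we have $\omega_{s(w)}(w)\le e\,\omega_s(w)$. Also, $\|G^w\|\le3$ forces $\|w\|\le3\sigma\|x\|$. Lemmas 4.1 and 4.2 and the Cauchy–Schwarz inequality give, for every $\sigma>0$,

$$\mathbb E\,\mathcal N_s(\mathcal E)\le C\,\mathbb E_s\big[W\pi^{1/2}1_{\Omega_s}\big]. \tag{4.3}$$

**Proposition 4.1.** *Let $0<\sigma<\sqrt2$, and put*

$$\gamma=(2-\sigma^2)/16,\qquad U=\{w:\ \sigma^2\|D(w)\|_F^2>(1-\gamma)n\}.$$

*For all $s>0$ and all $\mathcal E$,*

$$\mathbb E\,\mathcal N_s(\mathcal E)\le C\big(\mathbb E_s[\pi\,1_{\Omega_s\setminus U}]\big)^{1/2}+Ce^{-cn}.$$

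*Proof.* On $\Omega_s$ we have $\|T(w)\|^2\le ns^2/\sigma^2$. Since $\sigma^2/4+1/2=1-4\gamma$, Lemma 4.3 gives

$$\mathbb E_s\big[\det(I+2tD^TD)^{1/2}1_{\Omega_s}\big]\le\exp\big(tn(1-4\gamma)/\sigma^2\big). \tag{4.4}$$

Because $\|D\|\le1$, on $U$ we have

$$\tfrac12\log\det(I+2\gamma D^TD)\ge\gamma(1-\gamma)\|D\|_F^2\ge\gamma(1-\gamma)^2n/\sigma^2 .$$

Taking $t=\gamma$ in (4.4) therefore shows that $\mathbb E_s1_{\Omega_s\cap U}\le e^{-\gamma^2n}$.

The $k$-th term of (4.1) is at most $e^{k/2}$ everywhere. By (4.4) with $t=k\sigma^2/(2n)$, its expectation over $\Omega_s$ is at most $e^{-2\gamma k}$. Splitting the sum at $k=\gamma^2n$, we find

$$\mathbb E_s[W1_{\Omega_s\cap U}]\le e^{-\gamma^2n}\sum_{k\le\gamma^2n}e^{k/2}+\sum_{k>\gamma^2n}e^{-2\gamma k}\le Ce^{-cn}.$$

Outside $U$, the inequality $\det(I+tD^TD)\le e^{t\|D\|_F^2}$ gives $W\le\sum_ke^{-\gamma k/2}\le C$. Now apply (4.3) and Jensen's inequality. □

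Proposition 4.1 lets us exclude an exceptional property at all solutions in a shell by studying a single Gaussian vector $w$.

## 5. Global Convergence

Throughout this section, Assumption 2.1 and condition (1.4) are in force.

**Proposition 5.1.** *There are constants $K\ge1$ and $r>0$ for which the following holds with probability at least $1-Ce^{-cn}$. We have $\|G\|\le3$, and every solution $x^*$ with $\|x^*\|\le e^{n^2}$ satisfies $\|x^*\|\le K\sqrt n$ and*

$$\|\Phi^\lambda_\mu(x)-\Phi^\lambda_\mu(x')\|\ge\|x-x'\|/K \tag{5.1}$$

*whenever $x$ and $x'$ are within $r\sqrt n$ of $x^*$, $0\le\mu\le r$ and $|\lambda|\le r$.*

*Proof.* Suppose that $\|G\|\le3$. At a solution, $F(x^*)\ge0$, so

$$\|f(0)_-\|\le\|F(x^*)-F(0)\|\le(2L+5)\|x^*\|.$$

Thus $s(w)\ge s_0:=\sigma/(L(2L+5))$. All solutions under consideration are covered by $O(n^3)$ deterministic shells $\Omega_s$ with $s\ge s_0$.

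By (1.4), we can fix $\kappa\in(\sigma/\sqrt2,1)$ such that $\rho_0<1$, where $\rho_0=\kappa$ if $A=0$ and $\rho_0=(1+\sqrt2)\kappa/2$ otherwise. We claim that, for suitable constants $K_1,\epsilon,\tau>0$, all these solutions have the following properties with probability at least $1-Ce^{-cn}$.

(a) $\|w_+\|\le\kappa\|T(w)\|$ and $\|w\|\le\sqrt2\,\kappa\|T(w)\|$.

(b) $\|(I-\sigma GD_\zeta)^{-1}\|\le K_1$ for every $\zeta\in\mathcal Z$ with $\|\zeta-\zeta(w)\|\le\epsilon\sqrt n$.

(c) At most $\epsilon^2n/(8L^2)$ indices satisfy $T_i(w)+Y_i(w)\le\tau$.

By Proposition 4.1, it is enough to work with $w\sim N(0,s^2I)$ and with $G^w$ in place of $G$. We must show, uniformly in $s\ge s_0$, that the event on which $w\in\Omega_s\setminus U$, $\|G^w\|\le3$ and one of these properties fails is exponentially unlikely.

*Property (a).* The functions $\|w_+\|$ and $\|w\|$ are 1-Lipschitz, with second moments $ns^2/2$ and $ns^2$. On $\Omega_s$ we have $\|T(w)\|\ge s\sqrt n/(\sigma(1+1/n))$. Since $\kappa>\sigma/\sqrt2$, Gaussian concentration applies.

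*Property (b).* Fix $w\notin U$ satisfying (a), write $x=T(w)$, and fix one admissible $\zeta$. Put

$$R=wx^TD_\zeta/\|x\|^2,\qquad\rho=x^TD_\zeta w/\|x\|^2 .$$

If $A=0$, then $D_\zeta$ is diagonal with entries in $[0,1]$, so $x^TD_\zeta w\le\|x\|\|w_+\|$. In general, (2.3) gives

$$x^TD_\zeta w=\tfrac12x^Tw+\tfrac12x^T(2D_\zeta-I)w\le\tfrac12\|x\|(\|w_+\|+\|w\|).$$

In either case $\rho\le\rho_0$. As $\|R\|\le\sqrt2$, the matrix $(I-R)^{-1}=I+R/(1-\rho)$ has bounded norm. We can factor

$$I-\sigma G^wD_\zeta=(I-GE)(I-R),\qquad E=\sigma QD_\zeta(I-R)^{-1}.$$

Here $\|E\|\le C$. Since $R$ has rank at most one, (2.4) gives

$$\|E\|_F\le\sigma\|D_\zeta\|_F+C\le\sqrt{(1-\gamma)n}+C\epsilon\sqrt n+C\le\sqrt{(1-\gamma/2)n}$$

for small $\epsilon$ and large $n$. By Lemma 2.3, $s_{\min}(I-\sigma G^wD_\zeta)\ge c_1$ except with probability $Ce^{-c_2n}$. The constants $c_1,c_2$ do not depend on $\epsilon$.

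To treat all $\zeta$, round each coordinate of $\zeta-\zeta(w)$ toward zero to a multiple of $\delta$. The rounded point is still admissible. For a small constant $\delta$, (2.4) shows that rounding changes $\sigma G^wD_\zeta$ by at most $c_1/2$ in norm.

A rounded point differs from $\zeta(w)$ in at most $\epsilon^2n/\delta^2$ coordinates. The number of such points is at most

$$\sum_{j\le\epsilon^2n/\delta^2}\binom{2n}{j}(2L/\delta)^j .$$

This is at most $e^{c_2n/2}$ once $\epsilon$ is small enough. A union bound proves (b) with $K_1=2/c_1$.

*Property (c).* Let $m=\lceil\epsilon^2n/(8L^2)\rceil$. By Lemma 2.2(ii), the failure probability is at most $2^n(9L^2\tau/s_0)^m$. This is at most $e^{-n}$ for a small constant $\tau$. The claim is proved.

Now let $x^*=T(w)$ be a solution with properties (a)–(c), and put $y^*=F(x^*)$. Lemma 2.2(i) and (a) give $\|x^*\|\le L\sqrt n/(1-\kappa)$.

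For $\zeta=(a,b)$ as in (b), set

$$V_\zeta=N_\zeta-\sigma(\operatorname{diag}a)G=N_\zeta(I-\sigma D_\zeta G).$$

Lemma 2.1 and the identity

$$(I-\sigma D_\zeta G)^{-1}=I+\sigma D_\zeta(I-\sigma GD_\zeta)^{-1}G$$

show that $\|V_\zeta^{-1}\|\le C$.

Take $x,x',\lambda$ as in the statement and $0<\mu\le r$. Put $y=F^\lambda(x)$ and $y'=F^\lambda(x')$. By (2.2) and the mean value theorem for each $f_i$,

$$\|\Phi^\lambda_\mu(x)-\Phi^\lambda_\mu(x')\|\ge(2-2^{1/p})\big\|(V_\zeta+\lambda\operatorname{diag}a)(x-x')\big\| \tag{5.2}$$

for some $\zeta=(a,b)\in\mathcal Z$. Here $a$ is as in (2.2), and $b_i$ is a value of $f_i'$ between $x_i$ and $x_i'$. It remains to check that $\|\zeta-\zeta(w)\|\le\epsilon\sqrt n$ when $r$ is small.

Both $y$ and $y'$ are within $Cr\sqrt n$ of $y^*$. Call an index $i$ *good* if $x_i^*+y_i^*>\tau$, both $x_i$ and $x_i'$ are within $\sqrt r$ of $x_i^*$, and both $y_i$ and $y_i'$ are within $\sqrt r$ of $y_i^*$. At most $(\epsilon^2/(8L^2)+Cr)n$ indices are not good. Each contributes at most $2L^2$ to $\|\zeta-\zeta(w)\|^2$. Their total contribution is at most $\epsilon^2n/2$ for small $r$.

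As a function of $(u,v,\mu)\neq0$, the gradient $\nabla\phi_\mu(u,v)$ is continuous and homogeneous of degree zero. It equals $(0,-1)$ at $(1,0,0)$ and $(-1,0)$ at $(0,1,0)$. Together with the Lipschitz continuity of $f_i'$, this shows that the contribution of a good index tends to zero with $r$, uniformly. For small $r$ it is at most $\epsilon^2/2$.

Thus $\|V_\zeta^{-1}\|\le C$ in (5.2). Reducing $r$ once more absorbs the term $\lambda\operatorname{diag}a$ and proves (5.1) for $\mu>0$. The case $\mu=0$ follows by continuity. □

**Theorem 5.1.** *Under Assumption 2.1 and (1.4), the following holds with probability at least $1-Ce^{-cn}$. The problem NCP($F$) has exactly one solution $x^*$ of norm at most $e^{n^2}$. It satisfies $\|x^*\|\le K\sqrt n$ and (5.1). If $f$ is affine, $x^*$ is the only solution in $R^n$.*

*Proof.* For $\lambda\in[0,5]$, the data of $F^\lambda$ satisfy Assumption 2.1 with $L+5$ in place of $L$. Take $K$ and $r$ from Proposition 5.1 for this value. Fix $J$ so large that $h=5/J$ satisfies $2K^2h\le r/4$. We work on the event that the proposition holds for each of $F^{\lambda_0},\dots,F^{\lambda_J}$. Call a solution *moderate* if its norm is at most $e^{n^2}$.

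Let $z$ be a moderate solution at the parameter $\lambda_j$. Then

$$\|\Phi^{\lambda_j\pm h}(z)\|\le2h\|z\|\le2hK\sqrt n .$$

By (5.1) and invariance of domain, the image of the ball of radius $r\sqrt n$ about $z$ under $\Phi^{\lambda_j\pm h}$ contains the open ball of radius $r\sqrt n/K$ about $\Phi^{\lambda_j\pm h}(z)$. Each of the two neighboring problems therefore has exactly one solution in the former ball. Its distance from $z$ is at most

$$2K^2h\sqrt n\le r\sqrt n/4, \tag{5.3}$$

so it is moderate for large $n$.

Since $\sigma\|G\|<5$, the map $F^{\lambda_0}$ is strongly monotone with modulus one. It has a unique solution $z^0$, and $\|z^0\|\le L\sqrt n$. Suppose that $z^j$ is the unique moderate solution at $\lambda_j$. The preceding paragraph produces a moderate solution $z^{j+1}$ at $\lambda_{j+1}$.

Any moderate solution at $\lambda_{j+1}$ lies within $r\sqrt n/4$ of a moderate solution at $\lambda_j$, which must be $z^j$. It therefore equals $z^{j+1}$. Induction proves the first assertion, with $x^*=z^J$.

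Finally, let $F(x)=Mx+q$ be affine. For a deterministic matrix of order $m$ perturbed by independent $N(0,v^2)$ entries, the inverse has norm at least $t$ with probability at most $2.35\sqrt m/(tv)$; see [18, Theorem 3.3]. Hence, except with probability $Cn2^ne^{-2n}$, all principal submatrices of $M$ have inverses of norm at most $e^{2n}$. A solution with support $S$ satisfies $x_S=-M_{SS}^{-1}q_S$. Its norm is then at most $e^{2n}L\sqrt n$, so it is moderate for large $n$. □

**Theorem 5.2.** *Under Assumption 2.1 and (1.4), there is a constant $J_0$, independent of $n$, with the following property. For each $J\ge J_0$, with probability at least $1-CJe^{-cn}$, Algorithm 3.2 terminates for every $\varepsilon\in(0,1)$ after at most*

$$C(1+\ell\sqrt n)\big(J+\log(1/\varepsilon)\big)$$

*inner iterations in total. Its output satisfies $\|\Phi(x)\|\le\varepsilon\sqrt n$ and $\|x-x^*\|\le C\varepsilon\sqrt n$. In particular, for affine $f$ and fixed $J$, the iteration bound is independent of $n$.*

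*Proof.* Use the event and the solutions $z^j$ from the proof of Theorem 5.1. At stage zero, strong monotonicity, (2.2) and Lemma 2.1 give (3.3) on all of $R^n$, for all $\mu\geq 0$. The initial residual is $2\|f(0)_-\|\le2L\sqrt n$. By Lemma 3.1, this stage takes at most $C(1+\ell\sqrt n)\log(2J)$ iterations and ends within $C\sqrt n/J$ of $z^0$.

Suppose that stage $j-1$ ends within $C\sqrt n/J$ of $z^{j-1}$. By (5.3), its output is within $C\sqrt n/J$ of $z^j$. Stage $j$ therefore starts with $\beta_0\le C\sqrt n/J$ and $\mu_0\le C/J$.

For $J\ge J_0$, (5.1) supplies the hypotheses of Lemma 3.1 on the ball of radius $r\sqrt n$ about $z^j$. If $j<J$, the stage has to reduce its residual by only a constant factor. It takes at most $C(1+\ell\sqrt n)$ iterations and ends within $K\sqrt n/J$ of $z^j$. In particular, the constants do not grow from stage to stage.

The last stage takes at most $C(1+\ell\sqrt n)\log(2/\varepsilon)$ iterations. The bound on $\|x-x^*\|$ follows from (5.1). □

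With Cauchy steps and affine $f$, the total work for fixed $J$ is $O(n^2\log(2/\varepsilon))$ operations, counting evaluations of powers at unit cost. The exact solution can also be recovered.

**Corollary 5.1.** *In the setting of Theorem 5.2, let $f$ be affine and fix $J\ge J_0$. With probability $1-O(1/n)$, $O(\log n)$ inner iterations followed by one linear solve give $x^*$ exactly.*

*Proof.* Only $O(n)$ shells are needed to cover $s_0\le s(w)\le\sigma K$. In each, Lemma 2.2(ii) bounds the Gaussian probability of $\min_i(T_i+Y_i)\le n^{-5}$ by $Cn^{-4}$. Proposition 4.1 then gives

$$\min_i\big(x_i^*+F_i(x^*)\big)>n^{-5}$$

with probability $1-O(1/n)$. Take $\varepsilon=cn^{-11/2}$ in Theorem 5.2. For small $c$, the set $S=\{i:x_i>F_i(x)\}$ is the support of $x^*$. It remains to solve $M_{SS}x_S^*=-q_S$. □

## 6. The Lotka–Volterra Problem and Sharpness

For (1.3), Assumption 2.1 holds with $A=0$ and $L=1$, and $T(w)=(w+\mathbf 1)_+$. Let $Z$ be a standard normal variable, with distribution function $\mathsf N$. The function

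$$H(\delta)=\mathbb E(Z+\delta)_+^2$$

is continuous and strictly increasing on $[0,\infty)$, from $H(0)=\frac12$ to infinity.

**Theorem 6.1.** *Let $F$ be given by (1.3), with $\sigma$ fixed.*

(i) *If $\sigma>1$, then with probability tending to one, $I-\sigma G$ is not a $P_0$ matrix.*

(ii) *If $0<\sigma<\sqrt2$, then the solution $x^*$ exists and is unique with probability at least $1-Ce^{-cn}$. Let $\delta_*>0$ solve $\sigma^2H(\delta_*)=1$. In probability,*

$$\frac{\#\{i:x_i^*>0\}}n\to\mathsf N(\delta_*),\qquad\frac{\|x^*\|}{\sqrt n}\to\frac1{\sigma\delta_*}.$$

(iii) *If $\sigma\ge\sqrt2$ and $R>0$, then with probability at least $1-Ce^{-cn}$ there is no solution with $\|x\|\le R\sqrt n$. Here the constants also depend on $R$.*

*Proof.* (i) The largest real eigenvalue of $G$ tends to one in probability [19]. Thus $I-\sigma G$ has a negative real eigenvalue with probability tending to one. A $P_0$ matrix has no such eigenvalue.

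(ii) Existence and uniqueness follow from Theorem 5.1, which also confines $s(w)$ to a fixed compact subinterval of $(0,\infty)$. Let $w\sim N(0,s^2I)$ with $s$ in such an interval. The quantities $\|T(w)\|^2/(ns^2)$ and $\#\{i:T_i(w)>0\}/n$ concentrate exponentially around $H(1/s)$ and $\mathsf N(1/s)$, uniformly in $s$.

By Proposition 4.1, the same approximations hold at every solution in the corresponding shells, with probability tending to one. On $\Omega_s$, the first quantity equals $\sigma^{-2}+O(1/n)$. This forces $1/s\to\delta_*$ and proves both limits.

(iii) If $\|G\|\le3$, every solution satisfies $\sqrt n\le(1+3\sigma)\|x\|$. It is therefore enough to consider $O(n)$ shells, with $\delta=1/s$ in a compact subinterval of $(0,\infty)$. By (4.3), we must show that $\mathbb E_s[W1_{\Omega_s}]\le Ce^{-cn}$.

On $\Omega_s$ we have $\|T(w)\|^2/s^2\le n/\sigma^2\le n/2$, whereas $H(\delta)>\frac12$ uniformly. Hence $\mathbb E_s1_{\Omega_s}\le e^{-bn}$ for some $b>0$.

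Write $t=k\sigma^2/n$, and let $m(w)$ be the number of positive components of $T(w)$. The $k$-th term of $W$ is $e^{-k/2}(1+t)^{m(w)/2}$. Choose $t_1>b$ such that $\log(1+t)\le t/(2\sigma^2)$ for $t\ge t_1$. There are three ranges.

If $t\le b$, the term is at most $e^{bn/2}$. Its expectation over $\Omega_s$ is at most $e^{-bn/2}$.

If $b<t<t_1$, use $k/2\ge t\|T(w)\|^2/(2s^2)$ on $\Omega_s$. By independence of the coordinates, the expectation is at most

$$\mathbb E_s\Big[(1+t)^{m(w)/2}e^{-t\|T(w)\|^2/(2s^2)}\Big]=\Big(\mathsf N(-\delta)+e^{-t\delta^2/(2+2t)}\,\mathsf N\big(\delta/\sqrt{1+t}\big)\Big)^n .$$

The expression in parentheses is at most $\mathsf N(-\delta)+e^{-b\delta^2/(2+2b)}\mathsf N(\delta)$, which is bounded away from one.

If $t\ge t_1$, the term is at most $e^{-k/4}$, and $k\ge t_1n/\sigma^2$.

The first two ranges contain $O(n)$ terms, and the third has an exponentially small sum. This proves (iii). □

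**Remark 1.** Allowing $A\ne0$ also covers negatively correlated interactions. A Gaussian elliptic matrix with correlation $\rho\in(-1,0]$ has the law of $\sqrt{1+\rho}\,G+\sqrt{-\rho}\,S$, where $S$ is an independent skew-symmetric Gaussian matrix. Condition on $S$, whose norm is bounded with exponentially high probability, and include its contribution in $A$. Theorems 5.1 and 5.2 then apply when $\sigma\sqrt{1+\rho}<4-2\sqrt2$. The monotone range considered in [11] is $\sigma\sqrt{1+\rho}<1/\sqrt2$.

## 7. Conclusions

For the Gaussian problems considered here, the $P_0$ property is not needed for a smoothing trust region method to find a solution. With a fixed number of continuation stages, the method succeeds with high probability throughout the range (1.4), and at a dimension-free rate in the affine case. For (1.3), it succeeds for every $\sigma$ at which a solution of norm $O(\sqrt n)$ exists with nonvanishing probability.

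We have not proved that the iteration of [1] succeeds without continuation, or that $4-2\sqrt2$ is optimal when $A\ne0$. For $\sigma\ge\sqrt2$ we have not excluded solutions of larger norm. Non-Gaussian entries and the dynamical stability of the Lotka–Volterra equilibrium are also outside the scope of these proofs.

## References

[1] X. Wang, C. Ma, M. Li, A smoothing trust region method for NCPs based on the smoothing generalized Fischer-Burmeister function, *J. Comput. Math.*, **29** (2011), 261–286.

[2] F. Facchinei, J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.

[3] Y.-H. Dai, R. Diao, X.-W. Liu, R.-J. Zhang, Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming, arXiv:2604.04376, 2026.

[4] M. E.-Nagy, L.A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701, 2026.

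[5] H. Ma, L.A. Végh, A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815, 2026.

[6] M. Kojima, N. Megiddo, T. Noma, A. Yoshise, A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, Lecture Notes in Computer Science 538, Springer, 1991.

[7] M. Opper, S. Diederich, Phase transition and 1/f noise in a game dynamical model, *Phys. Rev. Lett.*, **69** (1992), 1616–1619.

[8] G. Bunin, Ecological communities with Lotka-Volterra dynamics, *Phys. Rev. E*, **95** (2017), 042414.

[9] V. Ros, F. Roy, G. Biroli, G. Bunin, A.M. Turner, Generalized Lotka-Volterra equations with random, nonreciprocal interactions: the typical number of equilibria, *Phys. Rev. Lett.*, **130** (2023), 257401.

[10] M. Clenet, F. Massol, J. Najim, Equilibrium and surviving species in a large Lotka–Volterra system of differential equations, *J. Math. Biol.*, **87** (2023), 13.

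[11] M.-Y. Gueddari, W. Hachem, J. Najim, Elliptic approximate message passing and an application to theoretical ecology, arXiv:2402.08271, 2024.

[12] Y.V. Fyodorov, B.A. Khoruzhenko, Nonlinear analogue of the May–Wigner instability transition, *Proc. Natl. Acad. Sci. USA*, **113** (2016), 6827–6832.

[13] M.B. McCoy, J.A. Tropp, From Steiner formulas for cones to concentration of intrinsic volumes, *Discrete Comput. Geom.*, **51** (2014), 926–963.

[14] M. Celentano, Sudakov–Fernique post-AMP, and a new proof of the local convexity of the TAP free energy, *Ann. Probab.*, **52** (2024), 923–954.

[15] F. Facchinei, C. Kanzow, Beyond monotonicity in regularization methods for nonlinear complementarity problems, *SIAM J. Control Optim.*, **37** (1999), 1150–1161.

[16] J.-S. Chen, S. Pan, A regularization semismooth Newton method based on the generalized Fischer-Burmeister function for $P_0$-NCPs, *J. Comput. Appl. Math.*, **220** (2008), 464–479.

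[17] C. Thrampoulidis, S. Oymak, B. Hassibi, Regularized linear regression: a precise analysis of the estimation error, *Proc. Mach. Learn. Res.*, **40** (2015), 1683–1709.

[18] A. Sankar, D.A. Spielman, S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices, *SIAM J. Matrix Anal. Appl.*, **28** (2006), 446–476.

[19] B. Rider, C.D. Sinclair, Extremal laws for the real Ginibre ensemble, *Ann. Appl. Probab.*, **24** (2014), 1621–1651.
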